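# Optimal Active Fault Detection under Unmodeled Loads and Weak Injection, with Sharp Rates for Ground Faults in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a DC microgrid without line current sensors, a line fault reaches the measurements through the same channels as the loads. This paper determines how much signal energy must be injected to tell the two apart. The network is a known stable linear system. Each load is an unknown causal function of its own bus voltage, possibly nonlinear, dynamic and time-varying, whose incremental gain satisfies a small-gain condition. Disturbances are limited only in mean power. In the limit of vanishing injection power, with bursts excluded, we find the exact critical energy for prescribed error probabilities among all randomized adaptive tests. It is determined by the distance between two convex hulls of closed-loop responses, and correlation tests attain it. For small faults and small load gains, this distance reduces to a structured $\mathcal H_2$ model-matching problem. We then consider an averaged microgrid model with a converter at every bus and any stabilizing proper linear controller. For a ground fault of large resistance $R_f$ inside a line, the critical energy has exact order $R_f^{2+5/\rho}$, where $\rho\in\{3,4,\dots,\infty\}$ is read from closed-loop relative degrees. Every decentralized controller gives $R_f^{11/3}$. The order $R_f^2$ is reached exactly when the load at one end of the line cannot influence the other end, directly or through other loads.

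## 1. Introduction

Line current sensors make the protection of DC microgrids simple, but they add hardware to every line. Without them, a fault must be inferred from bus voltages and converter currents. The difficulty is that a leakage current and an increase in demand disturb the same current balance. Voltage regulation adds to this difficulty by removing the voltage variations that might reveal which of the two has occurred. The converters can restore some variation by injecting a test signal. It is therefore important to know whether injection works when the loads have no reliable model, and what it must cost.

### 1.1 Literature Review

Linear residual generation can detect a fault when some filter removes the disturbances without removing the fault [2]. This fails when both enter through the same channels. Van der Ploeg et al. [3] separate additive and multiplicative faults with a common signature by regression, given enough excitation. Dong, Sadabadi, Mattsson and Teixeira [1] identified the corresponding problem in DC microgrids. They assume piecewise-constant power loads and classify an event by how long a residual stays above a threshold. They leave open the treatment of more general loads, including ZIP (constant impedance, current and power) loads, and suggest signal injection for this purpose. Their question is the starting point of this paper.

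Auxiliary signal design is well developed. Set-based methods look for an input that makes the healthy and faulty output sets disjoint [4, 5], and have been applied to distance protection [6]. Such an input must overcome the disturbance bound. Statistical methods optimize a detection criterion for specified stochastic models [7, 8], or for distributions near nominal ones [9]. Private randomization allows weak signals to work under almost arbitrary exogenous noise [10], and it underlies dynamic watermarking [11]. Loads, however, are not exogenous. They respond to the injection and, through the network, to one another. To our knowledge, no exact performance limit is known in this situation.

Several ideas used below have earlier sources. Testing by separation of convex sets is classical; see [12]. Random Gaussian signaling against a power-limited opponent comes from arbitrarily varying channels [13]. Signaling through the plant is familiar in decentralized control [14]. The sparsity pattern in Theorem 4.2 is the smallest quadratically invariant pattern containing the diagonal [15], and its proof uses time averaging as in [16].

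### 1.2 Main Contributions

All results assume known linear dynamics, local loads satisfying a small-gain condition, disturbances of bounded mean power, and the weak-injection limit of Section 2.4.

- **Exact critical energy.** For any two stable, strictly proper linear systems, we determine the injection energy needed to distinguish them, including the constant (Theorem 3.4). The lower bound covers all randomized adaptive tests.

- **A criterion for incipient faults.** As the fault size and then the load gain tend to zero, the limit is governed by a convex $\mathcal H_2$ model-matching problem (Theorem 4.2). Positivity of its value extends the classical decoupling condition to faults that share their channels with the loads.

- **Sharp rates for ground faults.** As $R_f\to\infty$, the critical energy has order $R_f^{2+5/\rho}$ (Theorem 5.1). Decentralized controllers give the exponent $11/3$, while an explicit controller using neighboring voltages gives $2$ (Proposition 5.2). The exponent $11/3$ remains achievable when other lines also have ground faults, within the small-gain margin (Proposition 5.3). Under decentralized control, the order $R_f^2$ is impossible even for piecewise-constant ZIP loads (Proposition 5.4).

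Section 2 states the model and the problem. Sections 3 and 4 treat general linear systems, and Section 5 treats microgrids. Section 6 concludes. The longer proofs are in the Appendix.

**Notation.** The derivative operator is $p$, and $e_i$ is the $i$-th unit vector. The norm in $L_2[0,t]$ is $\|\cdot\|_t$. For operators, $\|\cdot\|$ is the induced norm, while $\|\cdot\|_{\rm HS}$ and $\langle\cdot,\cdot\rangle_{\rm HS}$ are the Hilbert–Schmidt norm and inner product. Transfer functions act from zero initial state. On $L_2[0,h]$ they satisfy $\|A\|\le\|A\|_{\mathcal H_\infty}$ and $\|A\|_{\rm HS}\le\sqrt h\,\|A\|_{\mathcal H_2}$. A rational $A$ of relative degree $r\ge0$ satisfies $\|A\|\le Kh^r$ for $h\le1$. The letters $K$ and $c$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. The upper $\alpha$-quantile of the standard normal law is $z_\alpha$.

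## 2. Model Description and Problem Statement

### 2.1 DG and Power Line Dynamics

We use the circuit model of [1]. There are $n$ distributed generation (DG) units on a simple graph, with
$$
C\dot V=I_t-Y(p)V-\ell,\qquad L_t\dot I_t=-V-R_tI_t+U. \tag{1}
$$
The vectors $V,I_t,U,\ell$ contain the bus voltages, filter currents, converter commands and load currents. The matrices $C,L_t,R_t$ are positive and diagonal. The lines have positive resistances and inductances, and
$$
Y(p)=\sum_{\text{lines }ij}\frac{(e_i-e_j)(e_i-e_j)^\top}{R_{ij}+L_{ij}p}.
$$
Process noise and additive actuator faults may be added to (1). The measurement $y$ is the deviation of $(V,I_t)$ from a nominal equilibrium, plus sensor noise.

Consider a pole-to-ground fault of conductance $\delta=1/R_f$ on a uniform line $ij$, at fraction $x\in(0,1)$ of its length from bus $i$. Eliminating the voltage at the fault point replaces $Y$ by $Y+F_\delta$, where
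$$
F_\delta(p)=\frac{\delta\,bb^\top}{1+\delta x(1-x)(R_{ij}+L_{ij}p)},\qquad b=(1-x)e_i+xe_j. \tag{2}
$$
In particular, $\|F_\delta\|_{\mathcal H_\infty}\le\delta$.

### 2.2 Voltage Controller

Up to constant references, the command is
$$
U=\mathcal K_V(p)V+\mathcal K_I(p)I_t+u, \tag{3}
$$
where $u$ is the injected signal. The matrices $\mathcal K_V,\mathcal K_I$ are proper and rational, and they internally stabilize (1) with $\ell=0$. The controller is *decentralized* if both are diagonal, as in [1]. Noise inside the control loop is counted as process noise.

### 2.3 Loads and Closed-loop Dynamics

**Assumption 2.1 (Local loads).** Each load current is an unknown function of the history of its own bus voltage. For a known $\gamma>0$ and all $t$,
$$
\|\ell_i(V_i)-\ell_i(V_i')\|_t\le\gamma\|V_i-V_i'\|_t .
$$

This covers ZIP loads with arbitrarily varying bounded coefficients, provided their characteristic is continued with bounded slope below a minimum voltage. It also covers loads with internal dynamics.

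Let $y^\circ$ be the measurement that would be obtained with $u=0$. We call it the *background*. It contains the effects of load changes, noise, actuator faults, initial conditions and the steady fault current. Subtracting the run with $u=0$ gives
$$
y=y^\circ+M^au+G^aw,\qquad v=H^au+Z^aw,\qquad w_i=\Delta_i(v_i). \tag{4}
$$
Here $a=0$ is the healthy mode and $a=1$ is the faulty mode. The signals $v,w$ are the voltage and load increments. Each $\Delta_i$ satisfies Assumption 2.1 and $\Delta_i(0)=0$. We usually omit the superscript $0$.

With $\Omega=L_tp+R_t-\mathcal K_I$ and $\Gamma=\Omega^{-1}(I-\mathcal K_V)$, the healthy microgrid has
$$
Z=-(Cp+Y+\Gamma)^{-1},\quad H=-Z\Omega^{-1},\quad
G=\begin{bmatrix}Z\\-\Gamma Z\end{bmatrix},\quad
M=\begin{bmatrix}H\\(Cp+Y)H\end{bmatrix}. \tag{5}
$$
Sections 3 and 4 apply to any system (4) that satisfies the next two assumptions.

**Assumption 2.2 (Small gain).** The linear part of each mode is known, finite-dimensional, exponentially stable and strictly proper. Moreover, $\gamma\|Z^a\|_{\mathcal H_\infty}<1$.

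The map $u\mapsto y-y^\circ$ is then causal and Lipschitz on every horizon, with a constant $\Lambda$ independent of the loads and the horizon.

**Assumption 2.3 (Bounded mean power).** On the test window, $\|y^\circ\|_T^2\le\sigma^2T$ for a known $\sigma>0$.

A *scenario* is a pair $(\Delta,y^\circ)$ satisfying these assumptions. Every scenario can occur in the microgrid. To realize it, hold the run with $u=0$ at the nominal equilibrium, let constant load currents offset the steady fault current, and take $y^\circ$ as the sensor noise.

### 2.4 Problem Statement

The mode is fixed during $[0,T]$. A *test* chooses $u$ and announces a mode at time $T$. It may use private random numbers and past measurements, with any positive reaction delay. For every measurement record it must obey
$$
\|u\|_T^2\le\epsilon^2T,\qquad \int_t^{t+1}|u(s)|^2ds\le\epsilon^{3/2}\quad\text{for all }t. \tag{6}
$$
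The first condition limits the mean power. The second, in normalized units, excludes strong bursts but allows an unbounded crest factor as $\epsilon\to0$.

Fix $\alpha,\beta\in(0,1/2)$. An *$(\alpha,\beta)$-test* errs with probability at most $\alpha$ in every healthy scenario and at most $\beta$ in every faulty scenario. The same bounds then hold for random scenarios independent of the private random numbers.

Randomization is essential. Suppose a deterministic test produces the input $u$ in the faulty scenario $(0,0)$. The healthy scenario $(0,(M^1-M)u)$ produces the same record and is admissible for small $\epsilon$.

We fix an energy $\mathcal E>0$, put $T=\mathcal E/\epsilon^2$, and let $\epsilon\to0$. The problem is to find the *critical energy* $\mathcal E^*$, defined by two requirements:

1. If $\mathcal E>\mathcal E^*$, an $(\alpha,\beta)$-test exists for all sufficiently small $\epsilon$.
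2. If $\mathcal E<\mathcal E^*$, then for all sufficiently small $\epsilon$ there is no such test.

Thus $\mathcal E^*/\epsilon^2$ is the critical length of the test window.

## 3. The Critical Injection Energy

Let $\mathcal L_h$ be the set of diagonal, causal, linear operators on $L_2[0,h]^n$ of norm at most $\gamma$. These are the admissible linear time-varying loads. For a causal bounded operator $D$, put
$$
\mathcal Q^a(D)=D(I-Z^aD)^{-1},\qquad X^a(D)=M^a+G^a\mathcal Q^a(D)H^a .
$$
Let $\mathcal C_h^a$ be the closed convex hull of $\{X^a(D):D\in\mathcal L_h\}$ in the Hilbert–Schmidt norm. Define
$$
d_h=\operatorname{dist}_{\rm HS}(\mathcal C_h^0,\mathcal C_h^1),\qquad d=\sup_{h>0}\frac{d_h}{\sqrt h}. \tag{7}
$$

For finitely supported probability laws $\mu^0,\mu^1$ on $\mathcal L_h$, define *block loads* as follows. Divide time into blocks of length $h$. In mode $a$, draw a load from $\mu^a$ independently for each block, and apply it to the voltage in that block only. Write
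$$
E_T=\mathbf E\,X^1(D)-\mathbf E\,X^0(D)
$$
for the difference between the two mean responses on $[0,T]$.

**Lemma 3.1 (Finite-horizon bounds).** There is a constant $K$, independent of $h$ and of the laws, such that
$$
\|E_T\|_{\rm HS}^2\le\lceil T/h\rceil\big(\|E_h\|_{\rm HS}^2+K\big),\qquad
\frac{d_h^2}{h}\le d^2\le\frac{d_h^2+K}{h}. \tag{8}
$$

*Proof.* With block loads, an input supported in one block affects later blocks only through the state at the end of that block. This part of the response has rank at most the state dimension and norm at most $\Lambda$. Its Hilbert–Schmidt norm is therefore bounded, and so is that of its mean. Summing over input blocks proves the first inequality. It also gives $\limsup_T d_T^2/T\le(d_h^2+K)/h$.

Restriction to a subinterval is multiplicative on causal operators. Hence, for $D\in\mathcal L_T$, every diagonal block of $X^a(D)$ of length $h$ is a shifted copy of $X^a(D')$ for some $D'\in\mathcal L_h$. It follows that $d_T^2\ge\lfloor T/h\rfloor d_h^2$. Therefore $d_T^2/T\to d^2$, which proves the remaining claim. ∎

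### 3.1 Design of the Test

Suppose an operator $W$ of finite rank, with $\|W\|_{\rm HS}=1$, satisfies
$$
\langle W,X^0(D)\rangle_{\rm HS}\le m_0<m_1\le\langle W,X^1(D')\rangle_{\rm HS}
\quad\text{for all }D,D'\in\mathcal L_h. \tag{9}
$$
Take a singular value decomposition $W=\sum_rs_r\psi_r\phi_r^*$. Let $\phi_{kr},\psi_{kr}$ be the shifts of $\phi_r,\psi_r$ to the $k$-th of the $N=\lfloor T/h\rfloor$ blocks. Draw independent standard normal variables $\xi_{kr}$. For a small $\eta>0$, put $\epsilon'=(1-\eta)\epsilon$ and
$$
u=\epsilon'\sqrt h\sum_{k,r}s_r\xi_{kr}\phi_{kr},\qquad
S=\sum_{k,r}\xi_{kr}\langle\psi_{kr},y\rangle . \tag{10}
$$
A fault is announced if
$$
S>\epsilon'\sqrt h\,Nm_0+(z_\alpha+\eta)\sigma\sqrt T .
$$
If the drawn signal violates (6), nothing is injected and no fault is announced.

**Proposition 3.2 (Achievability).** Suppose (9) holds and $\mathcal E(m_1-m_0)^2/h>\sigma^2(z_\alpha+z_\beta)^2$. For small $\eta$ and then all sufficiently small $\epsilon$, (10) is an $(\alpha,\beta)$-test. This holds uniformly over families of modes that satisfy (9) and share the bound $\Lambda$.

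*Proof.* See Appendix A. ∎

Although (9) involves only linear loads, the conclusion covers all nonlinear loads in Assumption 2.1.

### 3.2 Optimality

**Proposition 3.3 (Converse).** Fix $h,\mu^0,\mu^1$, and let $e=\limsup_T\|E_T\|_{\rm HS}/\sqrt T$. If $\mathcal Ee^2<\sigma^2(z_\alpha+z_\beta)^2$, then no $(\alpha,\beta)$-test exists for sufficiently small $\epsilon$. This remains true if the loads are known to be concatenations of loads in the supports of $\mu^0$ and $\mu^1$.

*Proof.* See Appendix B. ∎

**Theorem 3.4 (Exact critical energy).** Under Assumptions 2.1–2.3 and the budget (6),
$$
\mathcal E^*=\frac{\sigma^2(z_\alpha+z_\beta)^2}{d^2},
$$
with $\mathcal E^*=\infty$ if $d=0$.

*Proof.* Suppose $\mathcal E$ exceeds the stated value. Choose $h$ with $d_h/\sqrt h$ close to $d$. Normalizing the element of least norm in the closure of $\mathcal C_h^1-\mathcal C_h^0$ gives a separator with gap $d_h$. Both sets are bounded, so a finite-rank separator achieves any smaller gap. Proposition 3.2 applies.

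Suppose instead that $\mathcal E$ is below the stated value. Choose $h$ large and $\mu^0,\mu^1$ with $\|E_h\|_{\rm HS}^2\le d_h^2+1$. By (8), $e^2\le d^2+(K+1)/h$. Proposition 3.3 applies. ∎

## 4. Detection of Incipient Faults

We next evaluate $d$ for small faults. Each load sees only its own voltage, but one load can encode that voltage in its current, and another can receive it through the network. On average, local loads can therefore imitate a coupling between different buses.

### 4.1 Relaying through the Loads

Give the arc $j\to i$ a length equal to the relative degree of $Z_{ij}$, with length $\infty$ if $Z_{ij}=0$. Let $\rho_{ij}$ be the length of a shortest directed path from $j$ to $i$, and put $\rho_{ii}=0$. We use the convention $\lambda^\infty=0$ for $0<\lambda<1$.

**Lemma 4.1 (Relay).** There are $c,K>0$ and functions $k_{ij}\in\mathcal H_\infty$ satisfying
$$
|1-k_{ij}(\mathrm i\omega)|\le K\min(1,|\omega|^3) \tag{11}
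$$
with the following property. Let $0<\lambda\le c$, and let $Q\in\mathcal H_\infty^{n\times n}$ satisfy $\|Q_{ij}\|_{\mathcal H_\infty}\le c\lambda^{\rho_{ij}}$ for all $i,j$. Put $Q^\lambda_{ij}(p)=k_{ij}(\lambda p)Q_{ij}(p)$. Then, for every $h$,
$$
\operatorname{dist}_{\rm HS}\big(M+GQ^\lambda H,\ \mathcal C_h^0\big)\le K\|Q\|_{\mathcal H_\infty}^2\sqrt h .
$$

*Proof.* A matrix is the average of $n^2$ matrices that each have at most one nonzero entry. By convexity, it suffices to treat $Q=q\,e_ie_j^\top$ with $q\ne0$. If $i=j$, take $D=Q$ and $k_{ii}=1$. Otherwise choose a shortest path $j=i_0,i_1,\dots,i_m=i$.

*Construction.* Divide the real line into frames of length $\lambda$, and each frame into equal slots $0,\dots,m+1$. All operators are restricted to $[0,h]$ afterwards, which respects products by causality. Within a frame, let $\chi_l$ be the indicator of slot $l$, normalized in $L_2$. Let $\psi$ be the $L_2$-preserving rescaling of a fixed bounded function supported in the last slot of the unit frame.

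Load $i_l$ carries out stage $l$ of the relay. In each frame the stages produce the currents
$$
\gamma\chi_1\frac{\langle\chi_0,qv_j\rangle}{\|q\|_{\mathcal H_\infty}}\quad(l=0),\qquad
\gamma\chi_{l+1}\langle\chi_l,v_{i_l}\rangle\quad(0<l<m),\qquad
g\,\psi\langle\chi_m,v_i\rangle\quad(l=m).
$$
An impulse response of relative degree $r$ begins with a nonzero multiple of $t^{r-1}$. Hence
$$
\varpi=\prod_{l=1}^m\langle\chi_l,Z_{i_li_{l-1}}\chi_l\rangle
$$
satisfies $|\varpi|\asymp\lambda^{\rho_{ij}}$ for small $\lambda$. Set $g=\|q\|_{\mathcal H_\infty}/(\gamma^m\varpi)$. For small $c$, every load then has norm at most $\gamma$.

Multiply the stages by random signs, independently from frame to frame. The first $m$ signs in a frame are independent and uniform, and the last is their product. This defines a random $D\in\mathcal L_h$.

*Mean response.* Expand $\mathcal Q(D)=\sum_{r\ge0}D(ZD)^r$ into products of stages. Each stage finishes reading before it starts writing. A nonzero product must therefore use stages in strictly increasing time order, and so uses each at most once. Its sign has mean zero unless it uses all or none of the stages in every frame, in which case the sign is $1$. Consequently
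$$
\mathbf E\,\mathcal Q(D)=\mathcal Q(\Phi),\qquad
\Phi v=e_i\sum_{\text{frames}}\psi\,\langle\chi_0,qv_j\rangle .
$$
Since $\|\Phi\|\le K\|q\|_{\mathcal H_\infty}$, we have
$$
\|G(\mathcal Q(\Phi)-\Phi)H\|_{\rm HS}\le K\|q\|_{\mathcal H_\infty}^2\sqrt h .
$$

Finally, average over a uniform offset of the frames. The average of $\Phi$ is $k_{ij}(\lambda p)q\,e_ie_j^\top$. Here $k_{ij}$ has the compactly supported impulse response $\int\psi(t+s)\chi_0(s)\,ds$, computed on the unit frame. Its moments of orders $0,1,2$ depend on those of $\psi$ through an invertible triangular map. Choose $\psi$ so that these moments are $1,0,0$. This gives (11). ∎

### 4.2 Reduction to Model Matching

Let the faulty mode depend on a fault size $\delta>0$, and write $d(\delta)$ for (7).

**Theorem 4.2 (Model-matching formula).** In the setting of Theorem 3.4, suppose that $M^1,G^1,H^1,Z^1$ differ from their healthy values by $O(\delta)$ in both $\mathcal H_2$ and $\mathcal H_\infty$. Suppose also that $(M^1-M)/\delta\to M'$ in $\mathcal H_2$. Define
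$$
J=\inf\big\{\|M'-GQH\|_{\mathcal H_2}:\ Q\in\mathcal H_\infty^{n\times n},\ Q_{ij}=0\text{ whenever }\rho_{ij}=\infty\big\}. \tag{12}
$$
There is a constant $K$ such that, for every $\gamma>0$ with $\gamma\|Z\|_{\mathcal H_\infty}\le1/2$,
$$
J-K\gamma\ \le\ \liminf_{\delta\to0}\frac{d(\delta)}\delta\ \le\ \limsup_{\delta\to0}\frac{d(\delta)}\delta\ \le\ J .
$$

*Proof.* Fix a feasible $Q$ and a small $\lambda$. For small $\delta$, Lemma 4.1 applies to $\delta Q$. Since $M^1\in\mathcal C_h^1$,
$$
d(\delta)\le\|M^1-M-\delta GQ^\lambda H\|_{\mathcal H_2}+O(\delta^2).
$$
Divide by $\delta$, let $\delta\to0$, and then let $\lambda\to0$ by dominated convergence. This proves the upper bound. The lower bound is proved in Appendix C. ∎

If $J>0$ and $\gamma$ is small, energy of order $\delta^{-2}$ suffices. Its coefficient approaches $\sigma^2(z_\alpha+z_\beta)^2/J^2$ as $\gamma\to0$. If $J=0$, this order is impossible for every $\gamma>0$, however small.

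**Remark 4.3 (Relation to decoupling).** If $J=0$, a minimizing sequence in (12) has a subsequence along which $GQH\to M'$ at almost every frequency. Hence $J>0$ whenever a rational residual filter annihilates $G$ but not $M'$, which is the classical condition.

A microgrid line fault has $M'=GFH$ for some $F\in\mathcal H_\infty^{n\times n}$, so no such filter exists. In (5), however, $G$ is left invertible and $H$ is invertible at almost every frequency. The same argument then shows that $J>0$ exactly when $F_{ij}\ne0$ for some pair with $\rho_{ij}=\infty$. This covers ground faults and increases in series resistance.

## 5. Detection of Ground Faults in DC Microgrids

For ground faults we can find the exact order of $d$ even when $J=0$, and for every load gain allowed by the small-gain condition.

**Theorem 5.1 (Sharp rate).** Consider the microgrid (1)–(3) under Assumptions 2.1 and 2.3, with $\gamma\|Z\|_{\mathcal H_\infty}<1$. Fix a line $ij$ and a position $x\in(0,1)$, and put $\rho=\max(\rho_{ij},\rho_{ji})$. Then $\rho\ge3$, and as $R_f\to\infty$,
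$$
\mathcal E^*\asymp\sigma^2(z_\alpha+z_\beta)^2\,R_f^{\,2+5/\rho},
$$
where $5/\infty=0$. The constants depend on the network, the controller, $\gamma$ and $x$. Every decentralized controller has $\rho=3$ and hence the exponent $11/3$. The exponent equals $2$ if and only if $\rho=\infty$.

*Proof.* The faulty responses are $X^1(D)=X^0(D+F_\delta)$, and Assumption 2.2 holds for small $\delta$. Since $Y$ and $\Gamma$ are strictly proper, (5) gives
$$
Z=-(Cp)^{-1}+(Cp)^{-1}(Y+\Gamma)(Cp)^{-1}+O(p^{-5}).
$$
Off-diagonal entries therefore have relative degree at least $3$. For a decentralized controller, $\Gamma$ is diagonal and $Z_{ij},Z_{ji}$ have relative degree exactly $3$. By Theorem 3.4, it remains to prove
$$
d(\delta)\asymp\delta^{1+5/(2\rho)}. \tag{13}
$$

*Upper bound in (13).* On the imaginary axis, $|G||H|\le K(1+|\omega|)^{-3}$ and $|F_\delta-\delta bb^\top|\le K\delta^2(1+|\omega|)$. Since $M^1-M=GF_\delta(I-ZF_\delta)^{-1}H$,
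$$
\|M^1-M-\delta Gbb^\top H\|_{\mathcal H_2}\le K\delta^2. \tag{14}
$$
Thus $d\le K\delta$, which settles the case $\rho=\infty$.

If $\rho<\infty$, apply Lemma 4.1 to $Q=\delta bb^\top$, with $\lambda$ a sufficiently large fixed multiple of $\delta^{1/\rho}$. By (11),
$$
\|G(Q-Q^\lambda)H\|_{\mathcal H_2}^2
\le K\delta^2\int\frac{\min(1,|\lambda\omega|^6)}{(1+|\omega|)^6}\,d\omega
\le K\delta^2\lambda^5 .
$$
Hence $d\le K\delta^{1+5/(2\rho)}+K\delta^2$. The first term dominates because $\rho\ge3$.

*Lower bound in (13).* By symmetry, assume $\rho=\rho_{ij}$. Work on $[0,h]$ with $h$ small. Let $\varphi\ge0$ be a fixed smooth bump, rescaled to have support in $(0,h)$ and unit $L_2$ norm. Define an input $\phi$ and an output weight $\psi$ by
$$
\phi=\big[\Omega(Cp+Y)+I-\mathcal K_V\big]e_j\varphi,\qquad
\langle\psi,(V,I_t)\rangle=\langle\varphi,I_{t,i}-(YV)_i\rangle+C_{ii}\langle\dot\varphi,V_i\rangle . \tag{15}
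$$
Then $H\phi=e_j\varphi$, $\|\phi\|_h\le Kh^{-2}$ and $\|\psi\|_h\le Kh^{-1}$. The weight $\psi$ evaluates the current balance at bus $i$. Therefore, for every causal $D$, diagonal or not,
$$
\langle\psi,X^0(D)\phi\rangle=\langle\varphi,\mathcal Q(D)_{ij}\varphi\rangle . \tag{16}
$$

Let $D$ be diagonal with norm bounded by a constant. A term of the series for $\mathcal Q(D)_{ij}$ with $m$ factors of $Z$ follows a walk from $j$ to $i$. Its total relative degree is at least $\max(m,\rho)$. Thus, for small $h$,
$$
\|\mathcal Q(D)_{ij}\|\le\sum_{m\ge1}K^mh^{\max(m,\rho)}\le K h^\rho. \tag{17}
$$

Let $F^o$ be the off-diagonal part of $F_\delta$. Its two nonzero entries have impulse response $L_{ij}^{-1}e^{-t/t_f}$, where
$$
t_f=\frac{L_{ij}}{R_{ij}+1/(\delta x(1-x))}.
$$
With $\nu=\min(h,t_f)$, it follows that $\|F^o\|\le K\nu$. The autocorrelation of $\varphi$ is nonnegative and exceeds $1/2$ for lags up to a fixed fraction of $h$. Hence $\langle\varphi,F^o_{ij}\varphi\rangle\ge c\nu$. For any causal $D'$ with norm bounded by a constant,
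$$
\mathcal Q(D'+F^o)-\mathcal Q(D')=(I-D'Z)^{-1}F^o\big(I-Z(D'+F^o)\big)^{-1}=F^o+O(\nu h). \tag{18}
$$

Apply (17) and (18) with the diagonal operator $D'=D+F_\delta-F^o$. Every faulty value of (16) exceeds every healthy value by at least
$$
c\nu-K\nu h-Kh^\rho .
$$
Take $h=c_1\delta^{1/\rho}$ with $c_1$ small and fixed, so that $h=c_1$ if $\rho=\infty$. For small $\delta$ we have $\nu=t_f\asymp\delta$, and the gap is at least $c\delta$. Normalizing $\psi\phi^*$ gives $d_h\ge c\delta h^3$. Therefore $d\ge c\delta h^{5/2}$, which proves (13). ∎

The test obtained from (15) is simple. Voltage pulses of random amplitude are produced at bus $j$, and their amplitudes are correlated with the current balance at bus $i$. Under decentralized control, only the two ends of the line and their neighbors take part.

**Proposition 5.2 (A controller with exponent 2).** Let $\hat I=Y(p)V$ be generated by a copy of the healthy line model. Apply
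$$
U_i=k_{1,i}V_i+k_{2,i}(I_{t,i}-\hat I_i)+k_{3,i}\!\int(V_i^*-V_i)\,dt+R_{t,i}\hat I_i+L_{t,i}\dot{\hat I}_i+u_i, \tag{19}
$$
where $k_{2,i}<R_{t,i}$ and $0<k_{3,i}<(1-k_{1,i})(R_{t,i}-k_{2,i})/L_{t,i}$. This controller is proper and internally stabilizing, and it uses only local signals and neighboring voltages. It gives $\rho=\infty$ for every line.

*Proof.* Since $Y$ is strictly proper, $\dot{\hat I}_i$ is a proper function of the local and neighboring voltages. The errors between the healthy line currents and their copies decay autonomously. Apart from these errors, $V_i$, $I_{t,i}-\hat I_i$ and the integrator obey the equations of an isolated unit, with characteristic polynomial
$$
L_{t,i}C_{ii}p^3+(R_{t,i}-k_{2,i})C_{ii}p^2+(1-k_{1,i})p+k_{3,i}.
$$
This polynomial is Hurwitz under the stated conditions. The closed loop is thus a cascade of stable systems, and $Z$ is diagonal. ∎

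The line model in (19) is the one used for diagnosis in [1]. Here it is placed in the control loop, where it prevents the loads from influencing one another.

**Proposition 5.3 (Multiple faults).** Fix a controller (3) and $\bar\gamma>\gamma$ with $\bar\gamma\|Z\|_{\mathcal H_\infty}<1$, and let Assumptions 2.1 and 2.3 hold. Allow each line to carry one ground fault of unknown position and resistance, provided the sum $F$ of the matrices (2) satisfies $\|F\|_{\mathcal H_\infty}\le\bar\gamma-\gamma$. For each line and each sufficiently small $\delta_0>0$, a single test distinguishes

- "this line is healthy" from
- "this line has a fault with $x(1-x)/R_f\ge\delta_0$."

For sufficiently small $\epsilon$, it is an $(\alpha,\beta)$-test with energy at most $K\sigma^2(z_\alpha+z_\beta)^2\delta_0^{-11/3}$, whatever the state of the other lines.

*Proof.* Use (15) for the tested line $ij$. Let $F^o$ consist of the $(i,j)$ and $(j,i)$ entries of $F$, and put $D'=D+F-F^o$. Then $D'_{ij}=0$, and all off-diagonal entries of $D'$ have norm $O(h)$ on $[0,h]$.

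Replacing $Z$ by its diagonal changes $\mathcal Q(D')$ by $O(h^3)$. After this replacement, every term in the $(i,j)$ entry contains two off-diagonal entries of $D'$ and at least one factor of $Z$. Hence $\|\mathcal Q(D')_{ij}\|\le Kh^3$.

With $h=c_1\delta_0^{1/3}$, (18) gives a gap of at least $c\delta_0$ in (16), uniformly over the fault configurations. The closed-loop gains are also uniformly bounded. Proposition 3.2 completes the proof. ∎

The loads in Lemma 4.1 have internal memory. The next result shows that the order $R_f^2$ is also lost for ordinary switched loads.

**Proposition 5.4 (Piecewise-constant ZIP loads).** In Theorem 5.1, let the controller be decentralized and fix any dwell time $\tau>0$. Suppose the loads are known to have the form
$$
\ell_i=g_i(t)V_i+\iota_i(t),\qquad 0\le g_i(t)\le\gamma,
$$
with piecewise-constant coefficients whose switching times are at least $\tau$ apart. For every $A>0$ and all sufficiently large $R_f$, there is no $(\alpha,\beta)$-test of energy $AR_f^2$ once $\epsilon$ is sufficiently small.

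*Proof.* See Appendix D. ∎

## 6. Conclusions

Weak random injection can separate line faults from local loads for which only a small-gain bound is known. Its exact energy cost is given by a distance between convex hulls. For high-resistance ground faults, the voltage controller determines the order of this cost: $R_f^{11/3}$ under decentralized control, and $R_f^2$ when the line coupling is cancelled.

These statements have four limitations. The injection power tends to zero before the fault size does. The network parameters are known, and (19) relies on exact cancellation. The pulses that attain $11/3$ have length of order $R_f^{-1/3}$, so this rate describes hardware only while the averaged model is valid on that time scale. Finally, Proposition 5.4 excludes the order $R_f^2$ for piecewise-constant ZIP loads but does not determine the sharp order for that smaller class.

## Appendix A. Proof of Proposition 3.2

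Fix a mode and a scenario, and omit the mode superscript. The map $\mathcal N=\Delta\circ(I-Z\Delta)^{-1}$ is causal and Lipschitz on $L_2[0,T]^n$. Put
$$
f_{kr}(\xi)=\langle\psi_{kr},Mu+G\mathcal N(Hu)\rangle .
$$
Then $S=S^\circ+\xi^\top f(\xi)$, where $S^\circ=\sum\xi_{kr}\langle\psi_{kr},y^\circ\rangle$. By Bessel's inequality, $S^\circ$ is a centered Gaussian variable of variance at most $\sigma^2T$.

*Step 1: the divergence of $f$.* Suppose $\mathcal N$ has Gâteaux derivative $Q$ at some point. Then $Q$ is bounded and causal. Passing to the limit in the difference quotients of Assumption 2.1 gives
$$
\|(Q\zeta)_i\|_t\le\gamma\|((I+ZQ)\zeta)_i\|_t\quad\text{for all }\zeta,i,t. \tag{20}
$$
On a fine partition of $[0,T]$, the operator $I+ZQ$ is block triangular with diagonal blocks close to the identity. It is therefore invertible. By (20), $D=Q(I+ZQ)^{-1}$ belongs to $\mathcal L_T$, and $Q=\mathcal Q(D)$.

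If $\mathcal N$ is differentiable at $Hu(\xi)$, it follows that
$$
\operatorname{div}f=\epsilon'\sqrt h\sum_{k,r}s_r\langle\psi_{kr},X(D)\phi_{kr}\rangle
=\epsilon'\sqrt h\sum_k\langle W,X(D_k)\rangle_{\rm HS},
$$
where $D_k\in\mathcal L_h$ is the $k$-th diagonal block of $D$. By (9),
$$
\operatorname{div}f\le\epsilon'\sqrt hNm_0\ \text{ in mode }0,\qquad
\operatorname{div}f\ge\epsilon'\sqrt hNm_1\ \text{ in mode }1. \tag{21}
$$

To remove the differentiability assumption, we use Phelps' theorem [17]: a Lipschitz map between separable Hilbert spaces is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure. By Fubini's theorem, there is a $\zeta$ such that, for all integers $m\ge1$ and almost all $\xi$, the map $\mathcal N$ is differentiable at $Hu(\xi)+\zeta/m$. The corresponding perturbed vector fields satisfy (21) almost everywhere and converge uniformly to $f$. Hence (21) holds for $f$ in the sense of distributions. Since $f$ is Lipschitz, it holds almost everywhere.

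*Step 2: fluctuations.* Gaussian integration by parts gives
$$
\mathbf E(\xi^\top f-\operatorname{div}f)^2=\mathbf E|f|^2+\mathbf E\operatorname{tr}\big((\nabla f)^2\big).
$$
We have $|f|\le\Lambda\|u\|_T$ and $|\partial f/\partial\xi_{kr}|\le\Lambda\epsilon\sqrt h\,s_r$. The right side is therefore at most $2\Lambda^2\mathcal E$. By Chebyshev's inequality,
$$
|S-S^\circ-\operatorname{div}f|\le\tfrac12\eta\sigma\sqrt T
$$
with probability tending to one, uniformly in the scenario.

The difference between the two bounds in (21), divided by $\sigma\sqrt T$, tends to
$$
\frac{(1-\eta)\sqrt{\mathcal E}\,(m_1-m_0)}{\sigma\sqrt h}.
$$
For small $\eta$ this exceeds $z_\alpha+z_\beta+2\eta$. Outside an event of vanishing probability, a false alarm therefore requires $S^\circ>(z_\alpha+\eta/2)\sigma\sqrt T$, and a miss requires $S^\circ\le-(z_\beta+\eta/2)\sigma\sqrt T$. These events have probabilities uniformly below $\alpha$ and $\beta$.

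Finally, (6) holds with probability tending to one. The first condition follows from the law of large numbers. The second follows because $\max\xi_{kr}^2=O(\log T)$ with probability tending to one. ∎

## Appendix B. Proof of Proposition 3.3

Choose $e'>e$ with $\mathcal Ee'^2<\sigma^2(z_\alpha+z_\beta)^2$, and put $\kappa=\sigma/e'$. Let $B,B^0,B^1$ be independent standard Brownian motions of suitable dimensions. In both modes use the block loads and, independently of them, the background
$$
y^\circ=\kappa E_T\dot B+\eta\big(G^0\dot B^0+G^1\dot B^1\big). \tag{22}
$$
These are Wiener integrals against causal Hilbert–Schmidt kernels.

For a small fixed $\eta>0$, we have $\limsup\mathbf E\|y^\circ\|_T^2/T<\sigma^2$. The covariance operator has bounded norm and trace $O(T)$, so $\|y^\circ\|_T^2$ has variance $O(T)$. Thus Assumption 2.3 holds with probability tending to one. An $(\alpha,\beta)$-test would have errors at most $\alpha+o(1)$ and $\beta+o(1)$ against these random scenarios. Constants below may depend on $h,\eta,\mu^0,\mu^1$.

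*Step 1: the loads may be replaced by their mean response.* Fix the mode $a$. Condition on $B$, $B^{1-a}$ and the private random numbers. Then $y$ and $u$ are causal functionals of the process
$$
d\Xi=w\,dt+\eta\,dB^a .
$$
Let $\mathcal F_t$ be its filtration. Put $\hat w(t)=\mathbf E[w(t)\mid\mathcal F_t]$ and $\bar w=(\mathbf E\,\mathcal Q^a(D))H^au$.

The innovations theorem represents $\Xi$ with the $\mathcal F_t$-adapted drift $\hat w$. By Girsanov's formula [18, Chapter 7], the relative entropy of its law with respect to the law with drift $\bar w$ is at most
$$
\frac1{2\eta^2}\mathbf E\|\hat w-\bar w\|_T^2. \tag{23}
$$
We show that (23) tends to zero, uniformly in the conditioning variables.

Let $\mathbf x_k$ be the state of the linear part of (4) at the start of block $k$. With zero input, the small-gain condition gives $\sum_{l\ge k}|\mathbf x_l|^2\le K|\mathbf x_k|^2$ for every sequence of block loads. These tail sums consequently decay geometrically, and so do the state transitions. With (6), this gives $|\mathbf x_k|\le K\epsilon^{3/4}$ for every load sequence and every admissible input.

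On block $k$,
$$
w(t)=\big(\mathcal Q^a(D_k)H^au_k\big)(t)+N_{D_k}(t)\mathbf x_k,
$$
where $u_k$ is the input restricted to that block and $N_{D_k}$ is a square-integrable matrix function. In particular, $w$ has energy at most $K\epsilon^{3/2}$ per block.

Let $\Theta$ list the loads in blocks $k-m,\dots,k$, omitting any blocks before time zero. For each possible value $\theta$, compute $w_\theta$ on block $k$ from the actual input $u$ and the loads $\theta$, starting from zero state at the first of these blocks. Then $w_\theta(t)$ is $\mathcal F_t$-measurable. Since $D_k$ takes finitely many values, there is an envelope $\varrho$ such that, pathwise,
$$
\max_\theta|w_\theta(t)|\le\varrho(t),\qquad \int_{\text{block }k}\varrho^2\le K\epsilon^{3/2},
$$
with $K$ independent of $m$.

Let $\pi$ be the law of $\Theta$, and $\pi_t$ its conditional law given $\mathcal F_t$. Resetting the earlier state changes $\mathbf x_k$ by at most $K\epsilon^{3/4}\exp(-cm)$ for every load sequence. Therefore
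$$
\int_{\text{block }k}|\hat w-\bar w|^2
\le K\epsilon^{3/2}\Big(\sup_{t\in\text{block }k}|\pi_t-\pi|_1^2+\exp(-cm)\Big), \tag{24}
$$
where $|\cdot|_1$ is the $\ell_1$ norm.

Let $\mathcal I$ be the mutual information between $\Theta$ and the record of $\Xi$ up to the end of block $k$. Since $\pi_t$ is a martingale, the inequalities of Doob and Pinsker bound the expected supremum in (24) by $8\mathcal I$.

The variable $\Theta$ is independent of the record before block $k-m$. Thus $\mathcal I$ is at most the expected relative entropy of the subsequent increments of $\Xi$, given that record and all loads, with respect to driftless increments. Girsanov's formula gives
$$
\mathcal I\le\frac1{2\eta^2}\mathbf E\int_{\text{blocks }k-m,\dots,k}|w|^2\le K(m+1)\epsilon^{3/2}.
$$
Summing (24) over the $O(\epsilon^{-2})$ blocks bounds (23) by
$$
K\big((m+1)\epsilon+\epsilon^{-1/2}\exp(-cm)\big).
$$
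This tends to zero for $m=\lceil\log^2(1/\epsilon)\rceil$. By Pinsker's inequality, replacing $w$ by $\bar w$ changes each error probability by $o(1)$.

*Step 2: reduction to a Gaussian shift.* After this replacement, (22) gives
$$
y=(\mathbf E\,X^0(D))u+E_T\dot\Xi'+\eta\big(G^0\dot B^0+G^1\dot B^1\big),\qquad
d\Xi'=a\,u\,dt+\kappa\,dB .
$$
Give the test access to $\Xi'$, $B^0$ and $B^1$. It can reconstruct $y$ from them by the same rule in both modes. Also allow it one extra unit of time to spend its unused energy on $\Xi'$, so that $\int|u|^2=\mathcal E$ exactly.

In mode $0$, the log-likelihood ratio is
$$
\kappa^{-1}\int u^\top dB-\frac{\mathcal E}{2\kappa^2}.
$$
Its martingale part has deterministic total quadratic variation $\mathcal E/\kappa^2$, and is therefore Gaussian. By the Neyman–Pearson lemma, errors $\alpha+o(1)$ and $\beta+o(1)$ require $\sqrt{\mathcal E}/\kappa\ge z_\alpha+z_\beta$. This contradicts the choice of $e'$. ∎

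## Appendix C. The Lower Bound in Theorem 4.2

For small $\delta$ and $D\in\mathcal L_h$, we have $\|\mathcal Q^a(D)\|\le K\gamma$ and
$$
\mathcal Q^1(D)-\mathcal Q(D)=\mathcal Q^1(D)(Z^1-Z)\mathcal Q(D).
$$
It follows that
$$
\|X^1(D)-M^1-G\mathcal Q(D)H\|_{\rm HS}\le K\gamma\delta\sqrt h,
$$
with $K$ independent of $\gamma$, $\delta$ and $h$. The Neumann series shows that $\mathcal Q(D)_{ij}=0$ when $\rho_{ij}=\infty$. Taking nearly closest convex combinations in (7), we obtain a causal $\bar Q$ with this sparsity pattern such that $\|\bar Q\|\le4\gamma$ and
$$
\|M^1-M-G\bar QH\|_{\rm HS}\le\big(d(\delta)+K\gamma\delta\big)\sqrt h+1. \tag{25}
$$

For a causal operator $A$ on $[0,h]$, extend it by zero to the real line and set
$$
A^{\rm av}=\frac1h\int_{\mathbb R}S_tAS_{-t}\,dt,
$$
where $S_t$ is the time shift and the integral is weak. This operator is causal and time invariant. The Cauchy–Schwarz inequality gives
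$$
\|A^{\rm av}\|_{\mathcal H_\infty}\le\|A\|,\qquad \|A^{\rm av}\|_{\mathcal H_2}\le\|A\|_{\rm HS}/\sqrt h .
$$
Its frequency response is $h^{-1}\langle\varepsilon_\omega,A\varepsilon_\omega\rangle$, taken entrywise, where $\varepsilon_\omega(t)=\exp(\mathrm i\omega t)$ on $[0,h]$.

A stable, strictly proper system responds to $\varepsilon_\omega$ with its steady-state output plus a transient of $L_2$ norm $O((1+|\omega|)^{-1})$. The same holds for its adjoint. Applying this to $M^1$, $M$, $H$ and $G^*$, with $\delta$ fixed, gives
$$
\big\|(M^1-M-G\bar QH)^{\rm av}-(M^1-M-G\bar Q^{\rm av}H)\big\|_{\mathcal H_2}=O(h^{-1/2}).
$$
The matrix $\bar Q^{\rm av}/\delta$ is feasible in (12). Letting $h\to\infty$ in (25), we conclude that
$$
\delta J-\|M^1-M-\delta M'\|_{\mathcal H_2}\le d(\delta)+K\gamma\delta .
$$
Divide by $\delta$ and let $\delta\to0$. ∎

## Appendix D. Proof of Proposition 5.4

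For $h>2\tau$, let $\mathcal A_h\subset\mathcal L_h$ consist of diagonal multiplications by step functions with values in $[0,\gamma]$ and pieces of length at least $\tau$. Concatenations of these are the increments, about an equilibrium, of loads allowed in the proposition. By Proposition 3.3, it suffices to show the following: for every $\eta>0$ and all small $\delta$, there are laws on some $\mathcal A_h$ with $e\le2\eta\delta$.

*Step 1: the span of the responses.* Let $\mathcal V$ be the closed span of $\{\mathcal Q(D):D\in\mathcal A_h\}$ in operator norm. One-sided differentiation at $D=0$ shows that $\mathcal V$ contains the constant diagonal matrices. Mixed second derivatives in the amplitudes of loads $i$ and $j$ show that it also contains
$$
fZ_{ij}f'\,e_ie_j^\top+f'Z_{ji}f\,e_je_i^\top,
$$
where $f,f'$ are indicators of intervals $[0,t]$ with $\tau\le t\le h-\tau$. By bilinearity, they may be indicators of any subintervals of $[\tau,h-\tau]$.

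If $f'$ precedes $f$, the second term vanishes by causality. The first has kernel $f(t)\zeta_{ij}(t-s)f'(s)$, where $\zeta_{ij}$ is the impulse response of $Z_{ij}$. This response is analytic and, for a decentralized controller, not identically zero. It is therefore nonzero almost everywhere, so these kernels span a dense subspace of $L_2(\{\tau<s<t<h-\tau\})$. The same holds with $i$ and $j$ exchanged.

Hence $\mathcal V$ contains the operator obtained from $bb^\top$ by multiplying its off-diagonal entries by $(1+\lambda p)^{-1}$ and restricting those entries to $[\tau,h-\tau]$. Let $A^\oplus$ denote the repetition of an operator $A$ on successive blocks. After multiplication by $G$ and $H$, the low-pass filter contributes a Hilbert–Schmidt error of at most $K\lambda\sqrt T$. For large $T$, the restriction to the blocks contributes at most $K_{\lambda,\tau}\sqrt{T/h}$.

Choose $\lambda$ small and then $h$ large. There is a finite sum $A=\sum_r\theta_r\mathcal Q(D_r)$, with $D_r\in\mathcal A_h$, such that
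$$
\limsup_T\|G(bb^\top-A^\oplus)H\|_{\rm HS}/\sqrt T\le\eta. \tag{26}
$$

*Step 2: rare switching.* Let $\mu^0$ give $D_r$ probability $\delta\max(\theta_r,0)$, and let $\mu^1$ give it probability $\delta\max(-\theta_r,0)$. Put the remaining mass at zero.

For $k\ne l$, the $(k,l)$ time block of $\mathcal Q^a(D)$ vanishes unless both blocks carry a nonzero load. This event has probability $O(\delta^2)$. The norm of that block also decays exponentially in $k-l$, uniformly for small $\delta$. Indeed, these loads commute with exponential weights, and the small-gain condition survives a sufficiently small exponential weighting. The off-diagonal time blocks of $\mathbf E\,\mathcal Q^a(D)$ therefore have total norm $O(\delta^2)$.

The faulty transfer matrices differ from the healthy ones by $O(\delta)$. Together with (14), this gives
$$
\|E_T-\delta G(bb^\top-A^\oplus)H\|_{\rm HS}\le K\delta^2\sqrt T .
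$$
By (26), $e\le\eta\delta+K\delta^2\le2\eta\delta$ for small $\delta$. ∎

## References

[1] J. Dong, M. S. Sadabadi, P. Mattsson, A. Teixeira, Distributed multiple fault detection and estimation in DC microgrids with unknown power loads, arXiv:2508.14675 (2025).

[2] M. Nyberg, E. Frisk, Residual generation for fault diagnosis of systems described by linear differential-algebraic equations, IEEE Trans. Autom. Control 51 (2006).

[3] C. van der Ploeg, M. Alirezaei, N. van de Wouw, P. Mohajerin Esfahani, Multiple faults estimation in dynamical systems: tractable design and performance bounds, IEEE Trans. Autom. Control 67 (2022).

[4] S. L. Campbell, R. Nikoukhah, Auxiliary Signal Design for Failure Detection, Princeton University Press, 2004.

[5] F. Blanchini, D. Casagrande, G. Giordano, S. Miani, S. Olaru, V. Reppa, Active fault isolation: a duality-based approach via convex programming, SIAM J. Control Optim. 55 (2017).

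[6] J. A. Taylor, A. D. Domínguez-García, Auxiliary signal-based distance protection in inverter-dominated power systems, arXiv:2311.10880 (2023).

[7] M. Pirani, M. Hosseinzadeh, J. A. Taylor, B. Sinopoli, Optimal active fault detection in inverter-based grids, IEEE Trans. Control Syst. Technol. 31 (2023).

[8] J. R. Münster, M. S. L. Brøndt, M. Al Ahdab, S. Gres, C. A. N. Biscio, R. Wisniewski, Input design for maximizing statistical detection of parametric faults in linear discrete-time systems, arXiv:2611.36116 (2026).

[9] I. Tzortzis, M. M. Polycarpou, Active fault diagnosis for a class of nonlinear uncertain systems: a distributionally robust approach, arXiv:2108.05091 (2021).

[10] O. Granichin, Linear regression and filtering under nonstandard assumptions (arbitrary noise), IEEE Trans. Autom. Control 49 (2004).

[11] B. Satchidanandan, P. R. Kumar, Dynamic watermarking: active defense of networked cyber-physical systems, Proc. IEEE 105 (2017).

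[12] A. Goldenshluger, A. Juditsky, A. Nemirovski, Hypothesis testing by convex optimization, Electron. J. Stat. 9 (2015).

[13] B. Hughes, P. Narayan, Gaussian arbitrarily varying channels, IEEE Trans. Inf. Theory 33 (1987).

[14] H. Kobayashi, H. Hanafusa, T. Yoshikawa, Controllability under decentralized information structure, IEEE Trans. Autom. Control 23 (1978).

[15] M. C. Rotkowitz, N. C. Martins, On the nearest quadratically invariant information constraint, IEEE Trans. Autom. Control 57 (2012).

[16] J. S. Shamma, M. A. Dahleh, Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization, IEEE Trans. Autom. Control 36 (1991).

[17] R. R. Phelps, Gaussian null sets and differentiability of Lipschitz maps on Banach spaces, Pacific J. Math. 77 (1978).

[18] R. S. Liptser, A. N. Shiryaev, Statistics of Random Processes I: General Theory, 2nd ed., Springer, 2001.
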